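# A short proof of the variance and efficiency formulae for doubly robust integration of survey data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doubly robust (DR) estimators use a probability survey to correct the selection bias of a nonprobability sample. Seaman et al. derived the asymptotic variances of four DR estimators of a domain mean, and their covariances with the Horvitz-Thompson and Hajek estimators. They deduced that, with correct nuisance models, the best weighted average of a DR estimator and its probability-sample counterpart is at most twice as efficient as the better of the two. We give a short, self-contained proof of these results. One Taylor expansion of a scalar function linearises all four DR estimators, one conditioning argument gives the variances and covariances, and the efficiency results follow by completing a square. The proof also extends the efficiency bound to domain means and, for the Kim-Haziza estimators, to a misspecified selection model. It needs no small-sampling-fraction approximation, and it supplies a finite population correction missing from the original efficiency formulae.

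## 1 Introduction

A nonprobability sample can be used to estimate a population mean when a probability survey measures the same covariates. DR estimators do this by means of two nuisance models, one for selection into the nonprobability sample and one for the outcome. If the survey also measures the outcome, a DR estimator can be averaged with the usual survey estimator. The two are correlated, so choosing the weights requires their covariance as well as their variances.

Chen et al. (2020) [2] obtained the variances of two DR estimators of a population mean. One is fitted by pseudo likelihood (PL) and the other by the method of Kim and Haziza (KH) [5]. Gao and Yang (2023) [4] studied the combination of a DR estimator with a Hajek estimator. Seaman et al. [11] treated four DR estimators of a domain mean. Their main result is not set out as a numbered theorem. It consists of the variance and covariance formulae, the optimal combination, and the analysis of the efficiency gain, in their Sections 3–5.

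The proof in [11], which builds on [2], takes the estimators in turn. It expands the estimated selection parameter, inverts the Jacobian of a stacked system for one ratio estimator, and applies a further delta method for the other. It then computes moments for each estimator under two modes of inference. The efficiency bound is reached by differentiating a rational function and locating the roots of its numerator. The proof below uses none of these steps. All four estimators are expressed through one function whose gradient is zero or negligible, and the efficiency results come from splitting the errors into three uncorrelated terms.

The devices we use have a history. Subtracting a multiple of a score to cancel a derivative goes back to Neyman (1959) [8]. The negligibility of estimated parameters after such a cancellation was studied by Randles (1982) [9] and used in survey linearisation by Kim and Rao (2009) [6]. Leedy and Kim (2026) [7] obtain linear terms of a similar shape for other integration estimators. The zero-gradient argument for KH estimation is due to [5] and [2], and our handling of ratios is classical [10]. The optimal weight for two correlated estimators is in Bates and Granger (1969) [1]. Cui et al. (2026) [3, Remark 1] write a combined variance as a shared term plus a reducible term, in the context of trials. Our contribution is to arrange these devices so that a single argument covers every case in [11].

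Section 2 gives the assumptions. Section 3 states the linearisation and the variances, Section 4 the covariances and the optimal combination, and Section 5 the efficiency results. Section 6 discusses their scope. The proofs are in Appendices A1–A3 and use no result from the works cited above.

## 2 Sampling framework

Individual $i$ $(i=1,\ldots,N)$ has covariates $X_i$ and outcome $Y_i$. The covariates are held fixed throughout, $\mathcal F_Y=(Y_1,\ldots,Y_N)$, and sums run over the population. The indicator $S_i=S(X_i)$ defines a domain of size $N_s$. The target is $\bar Y=N_s^{-1}\sum S_iY_i$.

The probability sample, Sample A, has inclusion indicators $R_i^A$ and inclusion probabilities $\pi_i^A=P(R_i^A=1\mid\mathcal F_Y)>0$. The nonprobability sample, Sample B, has indicators $R_i^B$. Given the population and Sample A, these are independent Bernoulli variables with probabilities $\pi_i^B=\pi^B(X_i)$.

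In *design-based* inference $\mathcal F_Y$ is fixed. In *model-design-based* inference $Y_i=m(X_i)+\epsilon_i$, where the errors are independent with mean zero and variances $v_i$, and Sample A is independent of $\mathcal F_Y$. The symbols $E$, $\mathrm{Var}$, $O_p$ and $o_p$ refer to whichever mode is in use.

The selection model is $p_i(\alpha)=\mathrm{expit}(\alpha^\top x_i)$, where $x_i$ is a function of $X_i$. The outcome model is $m_i(\beta)=m(X_i;\beta)$, with gradient $\dot m_i(\beta)$. Put $\theta=(\alpha,\beta)$. As in [11], we assume $\hat\theta-\theta_0=O_p(N^{-1/2})$ for some fixed $\theta_0=(\alpha_0,\beta_0)$. Write

$$
p_i=p_i(\alpha_0),\qquad m_{0i}=m_i(\beta_0),\qquad e_i=Y_i-m_{0i},\qquad a_i=R_i^A/\pi_i^A,\qquad q_i=R_i^B/p_i .
$$

Let $\bar m_0$ and $\bar m$ be the domain means of $m_{0i}$ and $m(X_i)$. The selection model is *correct* if $p_i=\pi_i^B$ for all $i$. The outcome model is *correct* if $m_{0i}=m(X_i)$ for all $i$.

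The PL method uses the individuals with $T_i=1$, where $T_i=T(X_i)$ is an indicator chosen by the analyst. It takes $\hat\alpha$ to solve

$$
U(\alpha)\equiv\sum T_i\{R_i^B-a_ip_i(\alpha)\}x_i=0, \tag{1}
$$

and $\hat\beta$ may be obtained in any way. The KH method takes $\hat\theta$ to solve

$$
\sum S_iR_i^B\,\frac{1-p_i(\alpha)}{p_i(\alpha)}\{Y_i-m_i(\beta)\}x_i=0,\qquad
\sum S_i\Big\{a_i-\frac{R_i^B}{p_i(\alpha)}\Big\}\dot m_i(\beta)=0. \tag{2}
$$

For any population values $z=(z_1,\ldots,z_N)$, define

$$
\mathbb A(z)=\frac1{N_s}\sum(a_i-1)z_i,\qquad \mathbb B(z)=\frac1{N_s}\sum(q_i-1)z_i .
$$

Products inside these arguments are taken individual by individual.

Seaman et al. give their regularity conditions mainly by reference to [2]. We write out the conditions that we use.

- **R1.** $N_s/N$ and $\min_i p_i$ are bounded away from zero.
- **R2.** $\sum E(Y_i^2)$, $\sum m_{0i}^2$ and $\sum\|x_i\|^2$ are $O(N)$, and $\max_i\|x_i\|=o(N^{1/2})$.
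- **R3.** On a fixed ball about $\beta_0$, $m_i(\beta)$ has continuous first and second derivatives of norm at most $h_i$, where $\sum h_i=O(N)$ and $\max_i h_i=o(N)$.
- **R4.** $\mathbb A(S)$, $\mathbb A(SY)$ and $\mathbb A(Sm_0)$ have mean square $O(N^{-1})$.
- **R5** (PL only). The smallest eigenvalue of $H/N$ is bounded away from zero, where $H=\sum T_ip_i(1-p_i)x_ix_i^\top$. Also, $\mathbb A(Tpx)$ has mean square $O(N^{-1})$, and $\mathbb A\{S\dot m(\beta_0)\}$ and $\mathbb A\{Tp(1-p)xx^\top\}$ are $o_p(1)$.

These are positivity, moment, smoothness and design-consistency conditions of the usual kind. The bound on $\max_i h_i$ and the last clause of R5 make explicit the laws of large numbers that [11] applies when it replaces derivatives by their expectations.

## 3 The DR estimators and their variances

Let $\hat N_s^A=\sum S_ia_i$ and $\hat N_s^B=\sum S_iR_i^B/p_i(\hat\alpha)$. The DR estimators have the form

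$$
\hat\mu_{\rm DR}=\frac1{N_1}\sum S_ia_im_i(\hat\beta)+\frac1{N_2}\sum S_i\frac{R_i^B}{p_i(\hat\alpha)}\{Y_i-m_i(\hat\beta)\}.
$$

The table gives the denominators, together with three coefficients $c$, $d$ and $b$ that depend only on the population. The name of each estimator shows how $\hat\theta$ is found.

| Estimator | $N_1$ | $N_2$ | $c$ | $d$ | $b$ |
|---|---|---|---|---|---|
| $\hat\mu_{\rm PL1}$ | $N_s$ | $N_s$ | $0$ | $0$ | see (3) |
| $\hat\mu_{\rm PL2}$ | $\hat N_s^A$ | $\hat N_s^B$ | $\bar m_0$ | $\bar Y-\bar m_0$ | see (3) |
| $\hat\mu_{\rm KH1}$ | $N_s$ | $N_s$ | $0$ | $0$ | $0$ |
| $\hat\mu_{\rm KH2}$ | $\hat N_s^A$ | $\hat N_s^A$ | $\bar Y$ | $0$ | $0$ |

For the PL estimators,

$$
b=H^{-1}\sum S_i(1-p_i)(e_i-d)x_i. \tag{3}
$$

In all four cases define

$$
u_i^A=S_i(m_{0i}-c)+T_ip_i\,b^\top x_i,\qquad u_i^B=S_i(e_i-d)-T_ip_i\,b^\top x_i .
$$

**Result 1.** *Assume R1–R5. Suppose that the selection model is correct. Alternatively, for the KH estimators in model-design-based inference, suppose that the outcome model is correct.*

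*(a) We have*

$$
\hat\mu_{\rm DR}-\bar Y=L_D+o_p(N^{-1/2}),\qquad L_D=\mathbb A(u^A)+\mathbb B(u^B),\qquad E(L_D^2)=O(N^{-1}). \tag{4}
$$

*(b) In model-design-based inference, each of the following substitutions changes $L_D$ by a term of mean square $o(N^{-1})$: putting $c=\bar m$ for $\hat\mu_{\rm KH2}$; and, if the outcome model is correct, putting $b=0$ or $d=0$.*

Result 1 is proved in Appendix A1. Taking $m_i(\beta)=0$ covers the inverse probability weighting estimators. When both models are correct, part (b) shows that $\hat\mu_{\rm PL1}$ and $\hat\mu_{\rm KH1}$ are asymptotically equivalent. The same is true of $\hat\mu_{\rm PL2}$ and $\hat\mu_{\rm KH2}$, whatever the sampling fraction. For this second pair, [11] gives an approximate equivalence when the fraction is small.

By asymptotic variances and covariances we mean those of the linear terms. This is also how the formulae of [11] must be read, since the estimators are undefined when, for example, Sample B is empty. Suppose the estimators are defined on such events and $N$ times the squared remainder is uniformly integrable. Then the remainder has mean square $o(N^{-1})$, and by the Cauchy-Schwarz inequality the formulae below give the exact moments up to $o(N^{-1})$.

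### 3.1 Design-based inference

**Result 2a.** *Under the assumptions of Result 1, with a correct selection model,*

$$
\mathrm{Var}(L_D\mid\mathcal F_Y)=\mathrm{Var}\{\mathbb A(u^A)\mid\mathcal F_Y\}+\frac1{N_s^2}\sum\frac{1-p_i}{p_i}(u_i^B)^2. \tag{5}
$$

This is equation (1) of [11], where $u_i^A$ and $u_i^B$ appear as $S_im_{0i}-\Delta_{mi}$ and $S_ie_i-\Delta_{yi}$. That paper uses $c=\bar m$ for $\hat\mu_{\rm KH2}$, and $b=0$ when the outcome model is correct. Appendix A1.1 shows that these substitutions alter (5) by $o(N^{-1})$ whenever they alter the coefficients by $o(1)$. It also shows that, under the model for $Y$, the alterations to the coefficients tend to zero in mean square.

### 3.2 Model-design-based inference

From here on inference is model-design-based. Let $V_D=\mathrm{Var}(L_D)$.

**Result 2b.** *Under the assumptions of Result 1, if the selection model is correct then $V_D$ is the expectation of (5). For the KH estimators, if either model is correct then*

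$$
V_D=\mathrm{Var}[\mathbb A\{S(m_0-c)\}]+\frac1{N_s^2}\sum S_i\left\{\frac{\pi_i^B(1-p_i)}{p_i^2}E(e_i^2)+\Big(1-\frac{\pi_i^B}{p_i}\Big)v_i\right\}+o(N^{-1}), \tag{6}
$$

*with $c=0$ for $\hat\mu_{\rm KH1}$ and $c=\bar m$ for $\hat\mu_{\rm KH2}$.*

With Result 1(b), this gives equations (10), (11), (13) and (14) of [11]. Results 2a and 2b are proved in Appendix A2.

## 4 Combining the outcome data from both samples

Suppose now that $Y$ is also recorded in Sample A. Let $\hat\mu_H$ be either the Horvitz-Thompson estimator $\hat\mu_{\rm HT}=\sum S_ia_iY_i/N_s$ or the Hajek estimator $\hat\mu_{\rm Haj}=\sum S_ia_iY_i/\hat N_s^A$. Put $\Gamma=0$ in the first case and $\Gamma=\bar Y$ in the second. Define

$$
L_H=\mathbb A\{S(Y-\Gamma)\},\quad V_H=\mathrm{Var}(L_H),\quad C=\mathrm{Cov}(L_D,L_H),\quad W_A=V_H-C,\quad W_B=V_D-C .
$$

**Result 3.** *Under the assumptions of Result 1, and in either mode of inference, $\hat\mu_H-\bar Y=L_H+o_p(N^{-1/2})$, $E(L_H^2)=O(N^{-1})$ and*

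$$
\mathrm{Cov}(L_D,L_H\mid\mathcal F_Y)=\mathrm{Cov}\big[\mathbb A(u^A),\,\mathbb A\{S(Y-\Gamma)\}\mid\mathcal F_Y\big]. \tag{7}
$$

*Moreover, $V_H$ is the expectation of $\mathrm{Var}(L_H\mid\mathcal F_Y)$, and $C$ is the expectation of (7). If $W_A+W_B>0$, the asymptotic variance of $(1-w)\hat\mu_H+w\hat\mu_{\rm DR}-\bar Y$ has its unique minimum $V^*$ at $w=w^*$, where*

$$
w^*=\frac{W_A}{W_A+W_B},\qquad V^*=V_H-w^*W_A=V_D-(1-w^*)W_B. \tag{8}
$$

These are equations (16)–(18) of [11]. The proof is in Appendix A2. Note that $W_A+W_B=\mathrm{Var}(L_H-L_D)$, so if this sum is zero then every weight gives the same variance.

## 5 Efficiency gain from combining

Following [11], we consider two pairings:

- i) $\hat\mu_{\rm HT}$ with $\hat\mu_{\rm PL1}$ or $\hat\mu_{\rm KH1}$, for which we put $c=0$;
- ii) $\hat\mu_{\rm Haj}$ with $\hat\mu_{\rm PL2}$ or $\hat\mu_{\rm KH2}$, for which we put $c=\bar m$.

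Let $\eta=V_H/V_D$ and $G=C/V_H$. The proportional reductions in variance achieved by combining are $Q_H=1-V^*/V_H$ and $Q_D=1-V^*/V_D$.

**Result 4.** *In addition to the assumptions of Result 1, suppose that the outcome model is correct. Then for either pairing, up to $o(N^{-1})$,*

$$
C=\mathrm{Var}[\mathbb A\{S(m_0-c)\}],\qquad
W_A=\frac1{N_s^2}\sum S_i\frac{1-\pi_i^A}{\pi_i^A}v_i,\qquad
W_B=\frac1{N_s^2}\sum S_iE\{(q_i-1)^2\}v_i. \tag{9}
$$

*Take these values, and suppose that $V_H$, $V_D$ and $W_A+W_B$ are positive. Then $0\le G\le1$, $\eta G\le1$ and*

$$
Q_H=\frac{(1-G)^2}{1-2G+\eta^{-1}},\qquad Q_D=\frac{(1-\eta G)^2}{1-2\eta G+\eta}. \tag{10}
$$

*For fixed $G<1$, $Q_H$ is increasing in $\eta$ and $Q_D$ is decreasing, and both equal $(1-G)/2$ at $\eta=1$. Furthermore,*

$$
1\le\frac{\min(V_H,V_D)}{V^*}\le\frac2{1+G}\le2, \tag{11}
$$

*with equality in the middle when $\eta=1$.*

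The proof is in Appendix A3. When the selection model is correct, $E\{(q_i-1)^2\}=(1-p_i)/p_i$. From (9), $G=C/(C+W_A)$ does not involve the selection mechanism of Sample B, whereas $\eta=(C+W_A)/(C+W_B)$ does.

Seaman et al. state these conclusions for the whole population with both models correct. Their equations (22)–(25) correspond to (9), but in effect have $1/\pi_i^A$ in place of $(1-\pi_i^A)/\pi_i^A$. The difference arises from taking the variance of $\hat\mu_H$ where that of $\hat\mu_H-\bar Y$ is needed, and it is negligible for small sampling fractions. Otherwise (9) should be used. For example, let $S_i=1$, $m(X_i)=0$ and $v_i=1$, and let Sample A be a simple random sample of half the population. Then $V_H=1/N$, while the uncorrected formula gives $2/N$. Their conclusions (10) and (11) are unaffected.

## 6 Discussion

The proof shows where the factor of two comes from. With a correct outcome model, the two estimators share the error of estimating the mean of $m(X)$ from Sample A. Averaging cannot reduce this error. Their remaining errors are uncorrelated, and averaging two uncorrelated errors can at best halve the smaller variance.

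The outcome model cannot be dropped from Result 4. Let $Y_i=X_i=\pm1$ in equal numbers, with $S_i=T_i=x_i=1$ and $\pi_i^B=p$. Let Sample A be a Poisson sample with $\pi_i^A=1/2$, and fit the incorrect model $m_i(\beta)=\beta-X_i$ by least squares. For $\hat\mu_{\rm Haj}$ and $\hat\mu_{\rm PL2}$ we have $\beta_0=b=c=d=0$, so $L_H=\mathbb A(X)$ and $L_D=-\mathbb A(X)+2\mathbb B(X)$. Thus $\min(V_H,V_D)=1/N$, while the weight $w=1/2$ gives variance $(1-p)/(pN)$. The relative efficiency is at least $p/(1-p)$, which is unbounded as $p\to1$.

We have not revisited the plug-in variance estimators proposed in [11], or its supplementary material on pre-testing and non-response.

## Appendices

Throughout, $K$ denotes a constant that does not depend on $i$ or $N$, and $\xi=1+\max_i\|x_i\|=o(N^{1/2})$.

## A1 Linearisation of the DR estimators

### A1.1 Size of the linear term

Collecting the coefficients gives

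$$
L_D=\mathbb A(Sm_0)+\mathbb B(Se)+b^\top\{\mathbb A(Tpx)-\mathbb B(Tpx)\}-c\,\mathbb A(S)-d\,\mathbb B(S). \tag{A1}
$$

The variables $(q_i-1)e_i$ are independent, with means $(\pi_i^B/p_i-1)E(e_i)$. These means are zero under either hypothesis of Result 1. Since $q_i\le K$,

$$
E\{\mathbb B(Se)^2\}=N_s^{-2}\sum S_iE\{(q_i-1)^2\}E(e_i^2)=O(N^{-1}). \tag{A2}
$$

The terms in $b$ and $d$ occur only for the PL estimators, for which the selection model is correct. In that case, for any population values $z$,

$$
E\{\mathbb B(z)\mid\mathcal F_Y\}=0,\qquad
E\{\mathbb B(z)^2\mid\mathcal F_Y\}=N_s^{-2}\sum\frac{1-p_i}{p_i}z_i^2\le KN^{-2}\sum z_i^2. \tag{A3}
$$

By (A3), R2, R4 and R5, the multipliers of $b$, $c$ and $d$ in (A1) have mean square $O(N^{-1})$. They are also independent of $\mathcal F_Y$. Hence changing $(b,c,d)$ by a function $\delta$ of the population changes $L_D$ by a term whose mean square given $\mathcal F_Y$ is at most $K\|\delta\|^2/N$.

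By the Cauchy-Schwarz inequality, $\|(b,c,d)\|^2\le KN^{-1}\sum(Y_i^2+m_{0i}^2)$, which has bounded expectation. Taking $\delta=-(b,c,d)$ and using R4 and (A2) gives $E(L_D^2)=O(N^{-1})$.

For Result 1(b) it now suffices that $E\|\delta\|^2\to0$. We have $\sum v_i\le\sum E(Y_i^2)=O(N)$, so $E(\bar Y-\bar m)^2=O(N^{-1})$. If the outcome model is correct, then $e_i=\epsilon_i$ and $\bar m_0=\bar m$. Hence $E(d^2)=O(N^{-1})$ and, by (3),

$$
E\|b\|^2\le KN^{-2}\xi^2\sum v_i+KE(d^2)\to0 .
$$

### A1.2 A single Taylor expansion

Hold $b$, $c$ and $d$ at their tabulated values. Define $F(\theta)=F_A(\theta)+F_B(\theta)-b^\top U(\alpha)/N_s$, where

$$
F_A(\theta)=\frac1{N_s}\sum S_ia_i\{m_i(\beta)-c\},\qquad
F_B(\theta)=\frac1{N_s}\sum S_i\frac{R_i^B}{p_i(\alpha)}\{Y_i-m_i(\beta)-d\}.
$$

The term $b^\top U$ vanishes at $\hat\theta$, by (1) for PL and because $b=0$ for KH. Since $u_i^A+u_i^B=S_i(Y_i-c-d)$,

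$$
F(\theta_0)=N_s^{-1}\sum(a_iu_i^A+q_iu_i^B)=L_D+\bar Y-c-d .
$$

We show that $F(\hat\theta)-F(\theta_0)=o_p(N^{-1/2})$. Using $1/p_i(\alpha)=1+\exp(-\alpha^\top x_i)$, the gradient is given by

$$
\begin{aligned}
N_s\,\partial_\alpha F&=\sum T_ia_ip_i(\alpha)\{1-p_i(\alpha)\}x_ix_i^\top b-\sum S_iR_i^B\exp(-\alpha^\top x_i)\{Y_i-m_i(\beta)-d\}x_i,\\
N_s\,\partial_\beta F&=\sum S_i\{a_i-R_i^B/p_i(\alpha)\}\dot m_i(\beta).
\end{aligned}
$$

For KH, equations (2) say exactly that the gradient is zero at $\hat\theta$. For PL, equation (3) shows that the gradient at $\theta_0$ is

$$
\partial_\alpha F=\mathbb A\{Tp(1-p)xx^\top\}b-\mathbb B\{S(1-p)(e-d)x\},\qquad
\partial_\beta F=\mathbb A\{S\dot m(\beta_0)\}-\mathbb B\{S\dot m(\beta_0)\}.
$$

The $\mathbb A$ terms are $o_p(1)$ by R5. By (A3), the $\mathbb B$ terms have conditional mean squares at most $KN^{-2}\xi^2\sum(e_i-d)^2=o_p(1)$ and $KN^{-2}\sum h_i^2=o(1)$. So the gradient at $\theta_0$ is $o_p(1)$.

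It remains to bound the Hessian. With probability tending to one, $\xi\|\hat\theta-\theta_0\|\le1$ and $\hat\beta$ lies in the ball of R3. On the segment joining $\theta_0$ to $\hat\theta$ we then have $\exp(-\alpha^\top x_i)\le 3/p_i\le K$ and $|m_i(\beta)-m_{0i}|\le h_i/\xi$. Individual $i$ therefore contributes to the $\alpha\alpha$, $\alpha\beta$ and $\beta\beta$ blocks of the Hessian of $N_sF$ at most, respectively,

$$
a_i\|b\|\|x_i\|^3+K(|e_i-d|+h_i/\xi)\|x_i\|^2,\qquad Kh_i\|x_i\|,\qquad (a_i+K)h_i .
$$

Each of these is at most $K\xi(1+a_i)\{\|b\|\|x_i\|^2+|e_i-d|\|x_i\|+h_i\}$. As $E(a_i\mid\mathcal F_Y)=1$, the Markov and Cauchy-Schwarz inequalities show that these bounds sum to $O_p(\xi N)$. So the Hessian of $F$ is $o_p(N^{1/2})$, uniformly on the segment.

Apply Taylor's theorem about $\hat\theta$ for KH, and about $\theta_0$ for PL. The first-order and second-order terms are both $o_p(N^{-1/2})$. Hence

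$$
F_A(\hat\theta)+F_B(\hat\theta)=F(\hat\theta)=L_D+\bar Y-c-d+o_p(N^{-1/2}). \tag{A4}
$$

### A1.3 The denominators

For $\hat\mu_{\rm PL1}$ and $\hat\mu_{\rm KH1}$ we have $c=d=0$ and $\hat\mu_{\rm DR}=F(\hat\theta)$, so (A4) is (4).

For the other two estimators $c+d=\bar Y$, so $F(\hat\theta)=L_D+o_p(N^{-1/2})$. Put $\tau_A=\hat N_s^A/N_s$ and $\tau_B=\hat N_s^B/N_s$. The definitions give the exact identities

$$
\hat\mu_{\rm KH2}-\bar Y=\frac{F(\hat\theta)}{\tau_A},\qquad
\hat\mu_{\rm PL2}-\bar Y=\frac{F(\hat\theta)}{\tau_B}+F_A(\hat\theta)\Big(\frac1{\tau_A}-\frac1{\tau_B}\Big).
$$

By R4, $\tau_A=1+\mathbb A(S)=1+o_p(1)$, which settles $\hat\mu_{\rm KH2}$.

For $\hat\mu_{\rm PL2}$, note that $|\log\{p_i(\hat\alpha)/p_i\}|\le\xi\|\hat\alpha-\alpha_0\|=o_p(1)$ uniformly in $i$. So $\tau_B=\{1+o_p(1)\}\{1+\mathbb B(S)\}=1+o_p(1)$. Also, because $c=\bar m_0$, with probability tending to one,

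$$
|F_A(\hat\theta)|\le|\mathbb A\{S(m_0-c)\}|+\|\hat\beta-\beta_0\|\,N_s^{-1}\sum a_ih_i=O_p(N^{-1/2}).
$$

This gives (4) and completes the proof of Result 1. ∎

## A2 Variances, covariances and the optimal weight

We have $\hat\mu_{\rm HT}-\bar Y=L_H$ and $\hat\mu_{\rm Haj}-\bar Y=L_H/\tau_A$. Also $L_H=\mathbb A(SY)-\Gamma\,\mathbb A(S)$, where $E(\Gamma^2)=O(1)$ and $\Gamma$ is independent of $\mathbb A(S)$. So R4 gives $E(L_H^2)=O(N^{-1})$, and the linearisation of $\hat\mu_H$ follows.

The moment formulae rest on one observation. *Given $\mathcal F_Y$, every $\mathbb A(z)$ has mean zero and is independent of every $\mathbb B(z')$.* The two are therefore uncorrelated, both conditionally and unconditionally, whether or not the selection model is correct.

This gives (7) immediately, and it gives (5) by (A3). Since $E(L_H\mid\mathcal F_Y)=0$, the quantities $V_H$ and $C$ are the expectations of their conditional versions. When the selection model is correct, $E(L_D\mid\mathcal F_Y)=0$, so the same holds for $V_D$.

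For the KH estimators, the observation gives $V_D=\mathrm{Var}\{\mathbb A(u^A)\}+\mathrm{Var}\{\mathbb B(Se)\}$. By Result 1(b) we may take $c=\bar m$ for $\hat\mu_{\rm KH2}$. In (A2), substitute

$$
E\{(q_i-1)^2\}=\frac{\pi_i^B(1-p_i)}{p_i^2}+\Big(1-\frac{\pi_i^B}{p_i}\Big).
$$

Either the last bracket is zero or $E(e_i^2)=v_i$, and (6) follows.

Finally, completing the square gives

$$
\mathrm{Var}\{(1-w)L_H+wL_D\}=C+(1-w)^2W_A+w^2W_B=V_H-w^*W_A+(W_A+W_B)(w-w^*)^2 .
$$

As $V_H-w^*W_A=C+W_AW_B/(W_A+W_B)=V_D-(1-w^*)W_B$, this proves (8). Results 2a, 2b and 3 follow. ∎

## A3 Efficiency gain

Make the substitutions of Result 1(b). For the Hajek estimator also replace $\Gamma$ by $\bar m$, which changes $L_H$ by $(\bar Y-\bar m)\mathbb A(S)$, a term of mean square $O(N^{-2})$. For both pairings we obtain

$$
L_H=M+\mathbb A(S\epsilon),\qquad L_D=M+\mathbb B(S\epsilon),\qquad M=\mathbb A\{S(m_0-c)\}.
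$$

Given the sampling indicators, $M$ is constant and the two terms in $\epsilon$ have mean zero. So both are uncorrelated with $M$. By Appendix A2, they are also uncorrelated with each other. Hence

$$
C=\mathrm{Var}(M),\qquad W_A=\mathrm{Var}\{\mathbb A(S\epsilon)\},\qquad W_B=\mathrm{Var}\{\mathbb B(S\epsilon)\}.
$$

The errors are independent of one another and of the samples, and $E\{(a_i-1)^2\}=(1-\pi_i^A)/\pi_i^A$. This gives (9). All three quantities are non-negative, so $0\le G\le1$, $\eta G\le1$ and $0\le w^*\le1$.

Since $W_A=(1-G)V_H$ and $W_B=(1-\eta G)V_D$, equation (8) reads

$$
w^*=\frac{1-G}{(1-G)+(\eta^{-1}-G)},\qquad Q_H=w^*(1-G),\qquad Q_D=(1-w^*)(1-\eta G),
$$

which is (10).

Fix $G<1$. Then $w^*$ increases with $\eta$, and so does $Q_H$. The quantity $Q_D$ decreases, because it is the product of two non-negative, non-increasing factors, the first of which is strictly decreasing. At $\eta=1$ we have $w^*=1/2$ and $Q_H=Q_D=(1-G)/2$. Therefore

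$$
0\le\min(Q_H,Q_D)\le(1-G)/2,
$$

with equality on the right at $\eta=1$. This inequality also holds when $G=1$, since then $Q_H=0$. As $\min(V_H,V_D)/V^*=1/\{1-\min(Q_H,Q_D)\}$, we obtain (11). ∎
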